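# Mean vs state: an exact condition for exponential mean-square boundedness in perception scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with several perception modes must decide how long to compute at each sampling instant, and hence how accurately to measure. For a linear Gaussian model with given feedback gains, Aldana-López, Aragüés and Sagüés showed that admissible sets of schedules drive the expected state to zero. The variance can still grow exponentially, in some systems under every schedule fixed in advance. For the same model, with nonsingular measurement noise, we prove that some causal policy keeps the state exponentially bounded in mean square if and only if an admissible set exists and the latencies pass a detectability test. In that case an explicit strategy gives Gaussian tails uniformly in time, at any decay rate below the optimal noise-free rate. The strategy can be tuned to approach the best long-run cost among all policies with bounded second moments, measured at the worst initial condition. It does so at every initial condition if the full state is measured and the disturbance excites every state direction. Convergence of the mean can be retained under an excitation condition, and we show that it can be incompatible with bounded variance otherwise.

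## 1 Introduction

A perception algorithm that runs longer usually returns a better measurement, but it also leaves the robot longer without a new control command. When several perception modes are available, their order therefore affects precision, processor load and stability together.

Aldana-López, Aragüés and Sagüés [1] formulated this trade-off for a linear stochastic plant with a Kalman predictor. They observed that the expected state obeys a switched linear system. Their main stability theorem says that this expectation tends to zero when the scheduler switches arbitrarily among finitely many *admissible* sets of schedules. They also showed that such sets approximate the optimal finite-horizon cost on compact sets of initial conditions.

The expectation does not control the state itself. Section 6 gives a system with an admissible set in which every schedule fixed in advance makes the variance grow exponentially. It gives another in which the variance diverges even when the scheduler uses the state estimate, although the plant is observable at each latency separately.

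In this work we extend the stability theorem of [1] from the mean to all moments of the state, and prove a converse. Admissibility and one detectability condition are together necessary and sufficient for exponential boundedness in mean square. The best decay rate is the same as without noise. Our strategy accepts arbitrary decisions for a limited time while the estimate stays in a ball. This freedom is enough to approach the optimal worst-case long-run cost.

### 1.1 Related work

For noise-free switched systems with known state, Fiacchini and Jungers [2] characterized stabilizability by the covering condition that underlies admissibility. Sun and Ge [3] study feedback by concatenation of finite switching paths and its robustness to perturbations. The pathwise estimate in our proof is of that known type. Jungers and Mason [4] study the optimal noise-free decay rate. The gap between feedback and periodic switching goes back to Stanford and Urbano [5], whose construction we adapt in Section 6.1.

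For noisy systems, Sutherland et al. [6] bound the covariance using periodic schedules. The rollout policies of Antunes and Heemels [7] and of Nishida and Okano [8] use feedback, with guarantees derived from a periodic base policy and stated relative to it. We do not need a stabilizing periodic schedule to exist, and we compare against all causal policies with bounded second moments.

In sensor scheduling, Jawaid and Smith [9] relate bounded estimation error to detectability, and Zhao et al. [10] approximate the optimal average estimation cost by periodic schedules. There the schedule affects only the estimator, whereas here it must also stabilize the plant. Alternation between observation and stabilization phases appears, for a different class of systems, in [11].

Our proofs also borrow the pigeonhole argument of Babaali and Egerstedt [12], Hautus' proof of Heymann's lemma [13], Nummelin's splitting [14], and the vanishing-discount idea of Kohlberg and Neyman [15].

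### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a fixed $M_0\succ0$, let $|x|_0=(x^TM_0x)^{1/2}$. Concatenation of sequences, or of sets of sequences, is denoted by $\oplus$, and $\Gamma^{\oplus j}$ is the $j$-fold concatenation of $\Gamma$. The letter $c$ denotes a positive constant that may change from line to line.

## 2 Problem statement

We use the model of [1]:
$$
dx(t)=(Ax(t)+Bu[k])\,dt+dw(t),\qquad t\in[\tau_k,\tau_{k+1}),\quad x(t)\in\mathbb R^n. \tag{1}
$$
Here $\tau_0=0$. At $\tau_k$ a mode $p_k\in\{1,\dots,D\}$ is chosen. At $\tau_{k+1}=\tau_k+\Delta^{p_k}$ it delivers
$$z[k]=Cx(\tau_k)+(\Sigma^{p_k})^{1/2}n_k .$$
The least and greatest latencies are $\underline\Delta>0$ and $\overline\Delta$. The following assumption holds throughout.

**Assumption 1.** The pair $(A,C)$ is observable and every $\Sigma^i$ is positive definite. The initial state is $\mathcal N(\bar x_0,P_0)$, $w$ is a Wiener process of intensity $W_0\succeq0$, and the $n_k$ are standard normal. These random objects are independent.

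Let $\mathcal F_k$ be generated by $z[0],\dots,z[k-1]$ and an independent random seed. A *policy* chooses $\mathcal F_k$-measurable modes $p_k$, and may depend on $(\bar x_0,P_0)$. Let $\hat x_k$ and $\hat P_k$ be the conditional mean and covariance of $x(\tau_k)$ given $\mathcal F_k$. The control is $u[k]=L^{p_k}\hat x_k$, with given gains $L^i$. Put
$$
A_i=e^{A\Delta^i},\quad B_i=\int_0^{\Delta^i}e^{At}B\,dt,\quad \Lambda_i=A_i+B_iL^i,\quad \sigma^2=\|W_0\|+\max_i\|\Sigma^i\|.
$$
For a deterministic schedule the mean obeys $\bar x[k+1]=\Lambda_{p_k}\bar x[k]$. This is the system stabilized in [1].

**Definition 1.** A policy is *exponentially bounded (in mean square) with rate* $\alpha>0$ if there are $c,\beta>0$ such that, for all $\bar x_0$, $P_0$ and $t\ge0$,
$$
\mathbb E|x(t)|^2\le c\left(1+e^{-2\alpha t}|\bar x_0|^2+e^{-2\beta t}\|P_0\|\right). \tag{2}
$$

Since we consider long horizons, we use the cost of [1] without its terminal term:
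$$
\mathcal J_T=\frac1T\,\mathbb E\Big[\lambda_r\sum_{k:\,\tau_k<T}r^{p_k}+\lambda_x\int_0^Tx(t)^TQx(t)\,dt\Big],
$$
where $\lambda_r,\lambda_x,r^i\ge0$ and $Q\succeq0$. A small cost need not imply stability, as the case $Q=0$ shows.

**Problem 1.** Decide when an exponentially bounded policy exists. When one does, find the best rate and make the long-run cost as small as possible.

The solution has three parts.

- Section 3 gives the strategy and the exact stability condition.
- Section 4 shows how to verify the hypotheses that are new relative to [1].
- Section 5 tunes the strategy to the cost.

## 3 Perception schedules that stabilize the state

For a finite schedule $\gamma=(\gamma_0,\dots,\gamma_{\ell-1})$, put $\Lambda^\gamma=\Lambda_{\gamma_{\ell-1}}\cdots\Lambda_{\gamma_0}$ and $\operatorname{dur}(\gamma)=\sum_k\Delta^{\gamma_k}$.

**Definition 2.** A finite set $\Gamma$ of nonempty finite schedules is *admissible* if
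$$\rho(\Gamma):=\max_{|x|_0=1}\ \min_{\gamma\in\Gamma}|\Lambda^\gamma x|_0<1.$$
Its rate is $\alpha(\Gamma)=-\log\rho(\Gamma)/\max_{\gamma\in\Gamma}\operatorname{dur}(\gamma)$. The supremum of these rates, possibly infinite, is $\alpha^\star$.

This restates the definition in [1]: the unit ball of $|\cdot|_0$ lies in the interior of the union of its preimages under the $\Lambda^\gamma$. It says nothing about the information that a schedule collects, so we need a second notion. Let $\mathcal S$ be the spectral subspace of $A$ for the eigenvalues with negative real part.

**Definition 3.** Let the schedule $\nu$ have sampling instants $0=t_0<\dots<t_{\ell-1}$, and put $\mathcal K_\nu=\bigcap_{j<\ell}\ker(Ce^{At_j})$. We call $\nu$ a *probe* if $\mathcal K_\nu\subseteq\mathcal S$. A set of schedules is *probing* if all its members are probes.

If $\nu'$ is a block of consecutive modes of $\nu$ that starts at time $t$, then
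$$e^{At}\mathcal K_\nu\subseteq\mathcal K_{\nu'}. \tag{3}$$
Hence a schedule that contains a probe is a probe. We will see that probes exist exactly under the following condition.

**(D)** Either some ratio $\Delta^i/\Delta^j$ is irrational, or $(e^{Ah},C)$ is detectable, where $h$ is the largest number of which all the latencies are integer multiples.

**Algorithm 1.** Fix admissible sets $\Gamma^1,\dots,\Gamma^m$, an integer $N\ge0$ and a radius $b\ge0$. Repeat the following *episode*.

1. *Free phase.* Take between $0$ and $N$ steps with arbitrary modes. A free step at $\tau_k$ is allowed only if $|\hat x_k|\le b$.
2. Choose any $\Gamma\in\{\Gamma^1,\dots,\Gamma^m\}$. For the current estimate $\hat x_k$, let $\gamma\in\Gamma$ minimize $|\Lambda^\gamma\hat x_k|_0$, breaking ties in a fixed order.
3. Apply all of $\gamma$.

An *instance* of the algorithm is any policy obtained by making its open choices causally. With $N=0$ and the mean in place of the estimate, it is the strategy of [1]. A use of the estimate to select $\Gamma$ is suggested in [1, Section 5], without a stability result for the resulting random schedule.

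**Theorem 1.** Under Assumption 1 the following hold.

**(a)** Let $\Gamma^1,\dots,\Gamma^m$ be admissible and probing. Fix $N$ and a finite $\alpha$ with $0<\alpha\le\min_j\alpha(\Gamma^j)$. There are $c,\beta>0$ such that every instance of Algorithm 1 satisfies
$$
\|x(t)\|_q\le c\Big[e^{-\alpha t}|\bar x_0|+b+\sqrt q\,\big(\sigma+e^{-\beta t}\|P_0\|^{1/2}\big)\Big] \tag{4}
$$
for all $t\ge0$ and $q\ge2$. The constants do not depend on the instance or on $b,\bar x_0,P_0,W_0,\Sigma^i$.

**(b)** These statements are equivalent:

1. Some policy is exponentially bounded.
2. An admissible set exists and (D) holds.
3. An admissible probing set exists.

**(c)** When they hold, Algorithm 1 achieves every rate $\alpha\in(0,\alpha^\star)$ with a suitable set, and no policy achieves a rate above $\alpha^\star$.

The proofs are collected in Appendix B.

**Remark 1.** By Markov's inequality, $|x(t)|$ exceeds $e$ times the right side of (4) with probability at most $e^{-q}$. Thus the tails are Gaussian, uniformly in time and also between samples.

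The stability theorem of [1] is the noise-free case. If $W_0=P_0=0$, then $\hat x_k=\bar x[k]$ for a deterministic selection of sets. For $N=b=0$, estimate (11) in the proof then gives $|\bar x[k]|\le ce^{-\alpha\tau_k}|\bar x_0|$, and probes are not needed.

With noise, feedback makes the closed loop nonlinear, so convergence of the mean becomes a separate question.

**Definition 4.** Mode $i$ is *exciting* if $(A,W_0)$ is controllable, $(A_i,C)$ is detectable, and $(\Lambda_i,H^i_\infty)$ is controllable. Here $H^i_\infty$ is the steady-state Kalman predictor gain of that mode. An instance is *sign-blind* if each decision is a function of the earlier decisions and of the current pair $(\hat x_k\hat x_k^T,\hat P_k)$.

For example, a rule that minimizes a quadratic form in $\hat x_k$ plus a function of $\hat P_k$ is sign-blind.

**Theorem 2.** Let mode $i$ be exciting. There is an integer $\ell$, depending only on the model, with the following property. If every schedule in the admissible sets $\Gamma^1,\dots,\Gamma^m$ ends with $\ell$ copies of $i$, then these sets are probing, and every sign-blind instance satisfies
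$$|\mathbb E\,x(t)|\le ce^{-\eta t}.$$
The constants $c,\eta>0$ may depend on the initial condition and on the parameters of the algorithm. If any admissible set exists, then sets of this form exist with rates approaching $\alpha^\star$.

Section 6.3 shows that, without excitation, there may be no policy with both a vanishing mean and a bounded variance.

## 4 Checking the additional conditions

Admissibility checking is treated in [1, Section 4]. The other hypotheses are linear-algebraic, and they are mild.

**Proposition 1.** A probe exists if and only if (D) holds. In that case there is one of length at most $n(n+1)/2$. If $\nu$ is a probe and $\Gamma$ is admissible, then $\Gamma^{\oplus j}\oplus\{\nu\}$ is admissible and probing for large $j$, and
$$\liminf_{j\to\infty}\alpha(\Gamma^{\oplus j}\oplus\{\nu\})\ge\alpha(\Gamma).$$

For most latencies, the sets constructed in [1] need no modification.

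**Proposition 2.** Suppose that $(e^{AT},C)$ is detectable whenever $T>0$ is a sum of latencies, with repetitions allowed. Then all sufficiently long schedules are probes, and Theorem 1(a) holds for arbitrary admissible sets. The hypothesis holds for all latencies if $A$ has real spectrum, and for Lebesgue-almost all latencies in general.

Excitation is also typical.

**Proposition 3.** Let $(A,B)$ and $(A,W_0)$ be controllable. For every $\Delta^i$ outside a countable set, mode $i$ is exciting for Lebesgue-almost every gain $L^i$.

## 5 Long-run optimal scheduling

On a fixed horizon $T_f$, admissibility costs nothing. Let $\Gamma$ be admissible. For each schedule $\nu$ with duration in $(T_f,T_f+\overline\Delta]$, the set $\{\nu\}\oplus\Gamma^{\oplus j}$ is admissible for large $j$. A search over these finitely many sets examines every deterministic schedule on $[0,T_f]$. So the approximation theorem of [1, Section 5] holds with zero error and for all initial conditions.

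The harder question is whether one stabilizing policy can be nearly optimal on all long horizons. For an initial condition $s=(\bar x_0,P_0)$, define
$$
J(s)=\inf\Big\{\liminf_{T\to\infty}\mathcal J_T:\ \text{policies with }\sup_t\mathbb E|x(t)|^2<\infty\text{ from }s\Big\},\qquad J^\star=\sup_sJ(s).
$$
The competing policies may use feedback at every step and need no exponential or tail bound. In general $J(s)$ depends on $s$. For example, a disturbance-free robot that starts exactly at the origin may use a cheap destabilizing mode forever.

**Theorem 3.** Let $\Gamma$ be any admissible probing set.

**(a)** The supremum $J^\star$ is finite and attained. For every $\varepsilon>0$ there are $N,b,c$ and a sign-blind instance of Algorithm 1, using only $\Gamma$, such that
$$
\mathcal J_T\le J^\star+\varepsilon+\frac cT\left(1+|\bar x_0|^2+\operatorname{tr}P_0\right)
$$
for every $T>0$ and every initial condition.

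**(b)** If $\operatorname{rank}C=n$ and $(A,W_0)$ is controllable, then $J(s)=J^\star$ for all $s$. The instance in (a) is then $\varepsilon$-optimal in the long run from every initial condition.

This instance satisfies (4). If $\Gamma$ is chosen as in Theorem 2, its mean also tends to zero exponentially. It is constructed from a discounted dynamic program, and we claim no bound on the cost of computing it.

## 6 Examples

We take $M_0=I$. In all three examples $B=I$ and $B_i$ is invertible, so any prescribed $\Lambda_i$ is realized by a gain $L^i$.

### 6.1 Feedback is necessary

Let $n=2$, $A=0$, $\Delta^i=1$ and $C=W_0=\Sigma^i=P_0=I$. For $i=1,2,3$, let $\Lambda_i$ be the rotation by $i\pi/3$ followed by $\operatorname{diag}(3/4,3/2)$.

One of these rotations brings any given line within angle $\pi/6$ of the first axis. So the set $\Gamma$ of one-step schedules has
$$\rho(\Gamma)^2\le\tfrac9{16}\cdot\tfrac34+\tfrac94\cdot\tfrac14=\tfrac{63}{64}.$$
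It is probing and every mode is exciting, so Theorems 1–3 apply to this system.

However, $\det\Lambda_i=9/8$. For any deterministic schedule, (5) below shows that $X_k=\operatorname{cov}(\hat x_k)$ satisfies $X_1=I/2$ and $X_{k+1}\succeq\Lambda_{p_k}X_k\Lambda_{p_k}^T$. Hence
$$\mathbb E|x(k)|^2\ge2\sqrt{\det X_k}\ge(9/8)^{k-1}.$$
This covers all periodic schedules and all schedules computed from the mean.

### 6.2 Feedback alone is not sufficient

Let
$$
A=\begin{pmatrix}1&0&0\\0&1&1\\0&-1&1\end{pmatrix},\quad C=(1\ \ 1\ \ 0),\quad \Delta^1=\frac\pi2,\quad\Delta^2=\frac{3\pi}2,\quad \Lambda_1=\Lambda_2=\frac12I.
$$
Both pairs $(A_i,C)$ are observable, and $\Gamma=\{(1,2)\}$ is admissible. With $N=0$ this set produces the alternating schedule, whatever vector drives the selection.

For $v=(-1,1,1)^T$, the output $Ce^{At}v=e^t(\cos t+\sin t-1)$ vanishes at every sampling instant. If $P_0=3I$, Lemma 2 below gives $\mathbb E|x(\tau_k)|^2\ge3e^{2\tau_k}$. So the probing hypothesis cannot be removed from Theorem 1(a).

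### 6.3 A vanishing mean can force an unbounded variance

Let $\xi$ be a standard normal scalar. There is $c_*$ such that
$$\mathbb E\log|y+\xi|\ge\log(1+|y|)-c_*\qquad(y\in\mathbb R),$$
because $\mathbb E\log|y+\xi|-\log(1+|y|)$ is continuous and vanishes at infinity. Fix an integer $a\ge e^{c_*+1}$. Take $A=0$, $C=I$, $\Delta^i=1$, $\Sigma^i=2I$, $W_0=\operatorname{diag}(1,0)$, and let the $\Lambda_i$ be
$$
\begin{pmatrix}1/2&0\\0&2a\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2a&j\\0&1/2\end{pmatrix},\qquad j\in\mathbb Z,\ |j|\le8a^2 .
$$
Consider a vector $(y,v)$. If $|v|\le|y|/(4a)$, the first matrix at least halves its squared norm. Otherwise the matrix with $j$ nearest to $-2ay/v$ does so. The one-step schedules thus form an admissible probing set.

Start from $\bar x_0=(0,1)^T$ and $P_0=\operatorname{diag}(2,0)$. Then $\hat P_k=P_0$ for all $k$. The estimate $\hat x_k=(y_k,v_k)$ receives standard normal noise in its first coordinate only, so $v_k>0$. Each matrix has diagonal product $a$, and $\log(1+|\cdot|)$ is 1-Lipschitz. Therefore every policy satisfies
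$$
\mathbb E\log|y_{k+1}v_{k+1}|\ge\mathbb E\log|y_kv_k|+1-8a^2\,\mathbb Ev_k\qquad(k\ge1).
$$
If $\mathbb Ex(t)\to0$, then $\mathbb Ev_k\to0$, so $\mathbb E\log|y_kv_k|$ grows linearly. By Jensen's inequality, $\mathbb E|x(k)|^2\ge2\,\mathbb E|y_kv_k|$ grows exponentially.

## 7 Conclusion

Admissibility and condition (D) characterize when perception scheduling can keep the state of (1) exponentially bounded in mean square. Under these conditions, one strategy gives Gaussian tails and can approach the optimal decay rate and the optimal worst-case long-run cost. With an exciting mode it can also drive the mean to zero. We leave open how $N$ and $b$ must depend on $\varepsilon$, and when $J(s)$ is constant under partial measurements.

## Appendix A. Estimation and cost under feedback scheduling

Suppose that $x(\tau_k)$ is Gaussian given $\mathcal F_k$. The mode $i=p_k$ and the input are $\mathcal F_k$-measurable, and the new noises are independent of the past. So $(x(\tau_{k+1}),z[k])$ is Gaussian given $\mathcal F_k$. By induction, the Kalman formulas hold under every policy.

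Put $W(t)=\int_0^te^{At'}W_0e^{A^Tt'}dt'$, $W_i=W(\Delta^i)$, and
$$S_k=C\hat P_kC^T+\Sigma^i,\qquad H_k=A_i\hat P_kC^TS_k^{-1},\qquad G_k=H_kS_k^{1/2}.$$
Then
$$
\begin{aligned}
\hat x_{k+1}&=\Lambda_i\hat x_k+G_k\xi_k,\\
\hat P_{k+1}&=\mathcal R_i(\hat P_k):=A_i\hat P_kA_i^T-G_kG_k^T+W_i\\
&=(A_i-H_kC)\hat P_k(A_i-H_kC)^T+H_k\Sigma^iH_k^T+W_i .
\end{aligned}\tag{5}
$$
The innovation $\xi_k=S_k^{-1/2}(z[k]-C\hat x_k)$ is standard normal and independent of $\mathcal F_k$. The map $\mathcal R_i$ is monotone, and $G_kG_k^T\preceq A_i\hat P_kA_i^T$. For $0\le t\le\Delta^i$, the law of $x(\tau_k+t)$ given $\mathcal F_k$ is
$$
\mathcal N\big(\Lambda_i(t)\hat x_k,\ e^{At}\hat P_ke^{A^Tt}+W(t)\big),\qquad \Lambda_i(t)=e^{At}+\int_0^te^{At'}dt'\,BL^i. \tag{6}
$$

Write $s_k=(\hat x_k,\hat P_k)$ and $\omega(s_k)=1+|\hat x_k|^2+\operatorname{tr}\hat P_k$. By (5), (6) and $\Lambda_i(0)=I$,
$$
\omega(s_{k+1})\le c\,\omega(s_k)(1+|\xi_k|^2),\qquad
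\omega(s_k)\le c\,\mathbb E\Big[\int_{\tau_k}^{\tau_{k+1}}(1+|x(t)|^2)\,dt\,\Big|\,\mathcal F_k\Big]. \tag{7}
$$

Let $g_i(s)$ be the expected unnormalized cost of one step in mode $i$ from $s$. By (6), it is the sum of a quadratic form in the estimate and an affine function of the covariance, and $0\le g_i\le c\,\omega$. Let $\kappa=\kappa(T)=\min\{k:\tau_k\ge T\}$, a bounded stopping time. Since $[\tau_\kappa,\tau_{\kappa+1}]\subseteq[T,T+2\overline\Delta]$, we have
$$
\begin{aligned}
\mathbb E\,\omega(s_\kappa)&\le c\int_T^{T+2\overline\Delta}(1+\mathbb E|x(t)|^2)\,dt,\\
0\le\mathbb E\sum_{k<\kappa}g_{p_k}(s_k)-T\mathcal J_T&\le c\int_T^{T+\overline\Delta}\mathbb E|x(t)|^2\,dt .
\end{aligned}\tag{8}
$$

**Lemma 1.** There is $\beta>0$, depending only on $A$, with the following property. If $k\le\ell$, or if $(p_{k-\ell},\dots,p_{k-1})$ is a probe, then
$$\|\hat P_k\|\le c\,(\sigma^2+e^{-2\beta\tau_k}\|P_0\|).$$
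The constant $c$ depends only on $\ell$, $A$, $C$ and the latencies.

*Proof.* The case $k\le\ell$ follows from (5). In general, $\hat P_k$ depends only on $P_0$ and the realized modes. It is therefore the least error covariance for estimating $x(\tau_k)$ in an auxiliary system where these modes are fixed, $u=0$ and $\bar x_0=0$. It suffices to exhibit one good estimator in that system.

Let $\Pi$ be the spectral projection onto $\mathcal S$, and choose $\beta$ with $\|e^{At}\Pi\|\le ce^{-\beta t}$ for $t\ge0$. Estimating $\Pi x(\tau_k)$ by zero gives an error of the stated size.

The last $\ell$ measurements equal $Ox(\tau_{k-\ell})$ plus noise of covariance at most $c\sigma^2I$, where $\ker O\subseteq\mathcal S$. Hence $I-\Pi=FO$ for some matrix $F$. Applying $e^{A(\tau_k-\tau_{k-\ell})}F$ to these measurements estimates $(I-\Pi)x(\tau_k)$ with error covariance at most $c\sigma^2I$. There are finitely many probes of length $\ell$, so $c$ is uniform. ∎

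**Lemma 2.** Let $v\in\mathbb C^n$ and $v_k=e^{A\tau_k}v$. If $P_0\succeq vv^*$ and $Cv_k=0$ for all $k$, then $\hat P_k\succeq v_kv_k^*$ for all $k$.

*Proof.* Use induction, the last line of (5), and $(A_{p_k}-H_kC)v_k=v_{k+1}$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Part (a).** Let $\ell_e$ bound the number of steps in an episode. Any $2\ell_e$ consecutive modes contain a whole episode, so they form a probe. Lemma 1 gives, on every sample path,
$$
\|\hat P_k\|^{1/2}+\|G_k\|\le c\,\phi(\tau_k),\qquad \phi(t):=\sigma+e^{-\beta t}\|P_0\|^{1/2}. \tag{9}
$$
We may assume $\beta\le\alpha/2$. This is the only use of the probing hypothesis.

Let episode $j$ start at index $k_j$. Put $y_j=|\hat x_{k_j}|_0$ and $e_j=\sum_{k_j\le l<k_{j+1}}|G_l\xi_l|$. If the free phase is empty, step 2 and (5) give $y_{j+1}\le\rho(\Gamma)y_j+ce_j$ for the chosen set $\Gamma$. Otherwise $|\hat x_{k_j}|\le b$, and so $y_{j+1}\le c(b+e_j)$. In both cases
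$$
y_{j+1}\le e^{-\alpha(\tau_{k_{j+1}}-\tau_{k_j})}y_j+c(b+e_j). \tag{10}
$$
Episodes last between $\underline\Delta$ and $\ell_e\overline\Delta$. Iterating (10), and using (5) inside the last episode, gives
$$
|\hat x_k|\le c\Big(e^{-\alpha\tau_k}|\bar x_0|+b+\sum_{l<k}e^{-\alpha(\tau_k-\tau_l)}|G_l\xi_l|\Big). \tag{11}
$$

The sampling instants depend on the noise, so we group the sum by deterministic time intervals. For integers $a\ge0$, let
$$I_a=[a\underline\Delta,(a+1)\underline\Delta),\qquad Y_a=\sum_l\mathbf 1\{\tau_l\in I_a\}|\xi_l|.$$
At most one term of $Y_a$ is nonzero, and $\tau_l$ is $\mathcal F_l$-measurable. Hence $\mathbb EY_a^q\le\mathbb E|\xi_0|^q$, and $\|Y_a\|_q\le c\sqrt q$.

Fix $t$, and let $k$ be the random index with $\tau_k\le t<\tau_{k+1}$. By (9), the sum in (11) is at most
$$c\sum_{a\underline\Delta\le t}e^{-\alpha(t-a\underline\Delta)}\phi(a\underline\Delta)\,Y_a.$$
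By Minkowski's inequality, its $L^q$ norm is at most $c\sqrt q\,\phi(t)$.

Finally, each event $\{k=l\}$ belongs to $\mathcal F_l$. By (6) and (9), $x(t)-\Lambda_{p_k}(t-\tau_k)\hat x_k$ is conditionally a centered Gaussian vector with covariance at most $c\phi(t)^2I$. Its $L^q$ norm is also at most $c\sqrt q\,\phi(t)$. This proves (4).

**Parts (b) and (c).** Proposition 1, proved independently below, gives $2\Rightarrow3$. Part (a) gives $3\Rightarrow1$. Together they give every rate below $\alpha^\star$. Now suppose that a policy satisfies (2).

Let $\Omega_T$ be the finite set of schedules with duration in $[T,T+\overline\Delta)$. Take $P_0=0$ and $\bar x_0=Rv$ with $|v|_0=1$. The random schedule $\gamma=(p_0,\dots,p_{\kappa-1})$ belongs to $\Omega_T$. By (5),
$$|\hat x_\kappa-R\Lambda^\gamma v|\le c_T\sum_{l\le T/\underline\Delta}|\xi_l|,$$
where $c_T$ does not depend on $R$. Using (8) and (2), we obtain
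$$
R\min_{\gamma\in\Omega_T}|\Lambda^\gamma v|_0\le c\,(1+e^{-\alpha T}R)+c_T',
$$
with $c$ independent of $T$, $R$ and $v$. Letting $R\to\infty$ gives $\rho(\Omega_T)\le ce^{-\alpha T}$. So $\Omega_T$ is admissible for large $T$, and
$$\alpha^\star\ge\lim_{T\to\infty}\frac{\alpha T-\log c}{T+\overline\Delta}=\alpha.$$

If (D) fails, all sampling instants lie in $h\mathbb Z$. Moreover, $e^{Ah}$ has a complex unit eigenvector $v\in\ker C$ whose eigenvalue has modulus at least one. Take $P_0=R^2I$. Lemma 2, applied to $Rv$, gives $\|\hat P_k\|\ge R^2$ on every path. By (6), $\mathbb E|x(t)|^2\ge R^2/c$ for all $t$. This contradicts (2) when $R$ is large and $t\to\infty$. ∎

### B.2 Proof of Theorem 2

Since $(A_i,C)$ is detectable, $n$ copies of $i$ form a probe. For any $\ell\ge n$, the probing and existence claims thus follow from (3) and Proposition 1.

**Step 1: each late episode adds nondegenerate noise.** Controllability of $(A,W_0)$ gives $W_i\succ0$. Together with detectability, this implies that the iterates of $\mathcal R_i$ converge to one positive definite fixed point from every $P\succeq0$ [16, Chapter 4]. By monotonicity, the convergence is uniform on bounded sets.

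Condition on the past at step 2 of episode $j$. The remaining modes of the episode are then known, so $\hat x_{k_{j+1}}$ has a Gaussian law $\mathcal N(m_j,X_j)$. With $k=k_{j+1}$,
$$
X_j\succeq\sum_{l=0}^{n-1}\Lambda_i^lG_{k-1-l}G_{k-1-l}^T(\Lambda_i^l)^T .
$$
At the Riccati fixed point this sum is positive definite, because $(\Lambda_i,H^i_\infty)$ is controllable.

By Lemma 1 there is a deterministic $j_0$, depending on $P_0$, with the following property. In each episode $j\ge j_0$, after the first $n$ of the final $\ell$ copies of $i$, the covariance has norm at most $c(\sigma^2+1)$. This constant does not depend on $\ell$ or on the algorithm. We can therefore fix $\ell$ so large that $X_j\succeq\epsilon_0I$ for all $j\ge j_0$, with some $\epsilon_0>0$.

**Step 2: the sign can be forgotten.** For $j\ge j_0$, let $\varphi_j$ be the density of $\mathcal N(m_j,X_j)$. For the analysis only, use an independent coin to *mark* episode $j$ with probability
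$$\min\{1,\varphi_j(-y)/\varphi_j(y)\},\qquad y=\hat x_{k_{j+1}}.$$
Given the past at step 2, including earlier marks, the density of $y$ on the event of a mark is $\min\{\varphi_j(y),\varphi_j(-y)\}$. This function is even. Its integral is the probability that a standard normal scalar exceeds $|X_j^{-1/2}m_j|$ in absolute value. So the integral is at least some $\eta_R\in(0,1)$ whenever $|m_j|\le R$.

Let $j_t=\lfloor t/(\ell_e\overline\Delta)\rfloor$, so that all episodes $j<j_t$ end by time $t$. Negating $y$ and all later innovations preserves all later decisions, by sign-blindness, and negates all later estimates. By (6), the conditional mean of $x(t)$ at the end of such an episode is therefore odd in $y$, for fixed earlier decisions. Those decisions are already known at step 2.

It follows that the event "the first mark occurs in episode $j$" contributes zero to $\mathbb Ex(t)$. By Cauchy–Schwarz,
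$$
|\mathbb Ex(t)|\le\|x(t)\|_2\ \mathbb P(\text{no mark in episodes }j_0\le j<j_t)^{1/2}. \tag{12}
$$

**Step 3: a mark occurs quickly.** By (9) and (11),
$$\sum_{j<j_t}|m_j|\le c\Big(j_t+\sum_{l<\ell_ej_t}|\xi_l|\Big).$$
The $\xi_l$ are independent Gaussian vectors. By Chernoff's bound, for a large fixed $R$ the right side exceeds $Rj_t/2$ with probability at most $e^{-j_t}$. Outside that event, at least $j_t/2-j_0$ indices $j\in[j_0,j_t)$ have $|m_j|\le R$.

By successive conditioning, the product
$$\prod_{j_0\le j<j_t}\mathbf 1\{j\text{ is not marked}\}\,(1-\eta_R)^{-\mathbf 1\{|m_j|\le R\}}$$
has expectation at most one. The probability in (12) is thus at most $e^{-j_t}+(1-\eta_R)^{j_t/2-j_0}$. Theorem 1 bounds $\|x(t)\|_2$, which finishes the proof. ∎

### B.3 Proof of Proposition 1

Let $\mathcal K^j$ be the intersection of the spaces $\ker(Ce^{At})$ over all sums $t$ of at most $j-1$ latencies, including $t=0$. Then
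$$\mathcal K^1=\ker C,\qquad \mathcal K^{j+1}=\ker C\cap\bigcap_iA_i^{-1}\mathcal K^j.$$
This sequence decreases strictly until it reaches its limit $\mathcal K$. So for each $j$, either $\mathcal K^j=\mathcal K$ or $\dim\mathcal K^j\le n-j$.

Each invertible matrix $A_i$ maps $\mathcal K$ into itself, hence onto itself. Thus $\mathcal K$ is invariant under $e^{At}$ for all $t$ in the closed group generated by the latencies. If that group is $\mathbb R$, observability gives $\mathcal K=\{0\}$. If it is $h\mathbb Z$, then $\mathcal K$ is the unobservable subspace of $(e^{Ah},C)$. So (D) is equivalent to $\mathcal K\subseteq\mathcal S$. Since $\mathcal K\subseteq\mathcal K_\nu$ for every $\nu$, the existence of a probe implies (D).

Conversely, start from the empty schedule, for which $\mathcal K_\nu=\mathbb R^n$. Suppose $d=\dim\mathcal K_\nu>\dim\mathcal K$. By dimension, $e^{A\operatorname{dur}(\nu)}\mathcal K_\nu$ is not contained in $\mathcal K^{n-d+1}$. Appending at most $n-d$ suitable modes, and then one arbitrary mode, therefore lowers $d$. After at most $n(n+1)/2$ modes in total, $\mathcal K_\nu=\mathcal K$. Under (D) this schedule is a probe.

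The last claim follows from (3) and the inequality $\rho(\Gamma^{\oplus j}\oplus\{\nu\})\le\rho(\Gamma)^j\rho(\{\nu\})$. ∎

### B.4 Proof of Proposition 2

We use a pigeonhole argument as in [12]. Let $\ell_1=1$ and $\ell_{j+1}=\ell_j+D^{\ell_j}$. We claim that, for $j\le n$, a schedule $\nu$ of length $\ell_j$ that is not a probe has $\dim\mathcal K_\nu\le n-j$. For $j=1$ this holds because $C\ne0$.

Suppose the claim holds for $j$. Let $\nu$ have length $\ell_{j+1}$, not be a probe, and satisfy $\dim\mathcal K_\nu\ge n-j$. Some block $\nu'$ of length $\ell_j$ occurs twice in $\nu$, at times $t<t'$. This block is not a probe, so (3) and the induction hypothesis give
$$e^{At}\mathcal K_\nu=\mathcal K_{\nu'}=e^{At'}\mathcal K_\nu.$$
Thus $\mathcal K_{\nu'}\subseteq\ker C$ is invariant under $e^{A(t'-t)}$. Detectability gives $\mathcal K_{\nu'}\subseteq\mathcal S$, a contradiction.

Taking $j=n$ shows that every schedule of length $\ell_n$ is a probe. So (9) holds for every policy, and the proof of Theorem 1(a) applies.

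Finally, $(e^{AT},C)$ is observable if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\sqrt{-1}/T$ [17]. This excludes countably many $T$, and none if the spectrum is real. The excluded latency vectors lie in countably many hyperplanes. ∎

### B.5 Proof of Proposition 3

For $\Delta^i$ outside a countable set, $(A_i,C)$ is observable and $(A_i,B_i)$ is controllable [17]. The gain $H^i_\infty$ does not depend on $L^i$. It has a nonzero column $v_1$, because the Riccati fixed point is positive definite.

As in [13], construct independent vectors $v_{j+1}=A_iv_j+B_iu_j$ for $j<n$. If no $u_j$ gave a new direction, the span of $v_1,\dots,v_j$ would be a proper $A_i$-invariant subspace containing the range of $B_i$. This contradicts controllability.

A gain with $L^iv_j=u_j$ makes $(\Lambda_i,v_1)$ controllable. The controllability determinant of this pair is therefore a nonzero polynomial in $L^i$, and its zero set has measure zero. ∎

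### B.6 Proof of Theorem 3

We first find a number $\mu$ that bounds the cost from below at one initial condition. We then approach $\mu$ from all initial conditions. Write $\mathsf E_i\psi(s)$ for the expectation of $\psi$ after one step of (5) in mode $i$ from $s$.

**Step 1: a base policy.** Run Algorithm 1 with $\Gamma$ and $N=b=0$, and let $s^{(j)}$ be the value of $(\hat x,\hat P)$ after $j$ episodes from $s$. By (9) and (10), there are $c_0$ and $\zeta\in(0,1)$ with
$$\mathbb E\,\omega(s^{(j)})\le c_0\big(\zeta^j\omega(s)+1\big). \tag{13}$$
By (7) we may enlarge $c_0$ so that the expected sum of $g+\omega$ over one episode from $s$ is at most $c_0\omega(s)$. Over $j$ episodes this sum is at most
$$K_0\,\omega(s)+c_0^2j,\qquad K_0:=c_0^2/(1-\zeta). \tag{14}$$

Put $K=4K_0$. Define $U_T=K\omega$ for $T\le0$, and
$$U_T=\min_i\{g_i+\mathsf E_iU_{T-\Delta^i}\}\qquad(T>0).$$
By backward induction, $U_T(s)$ is the minimum over all policies of $\mathbb E[\sum_{k<\kappa}g_{p_k}(s_k)+K\omega(s_\kappa)]$. By (7) and dominated convergence, $U_T$ is continuous in $s$.

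**Step 2: the lower bound.** For $\theta\in(0,1]$ let $\delta=\sqrt\theta$. Value iteration from zero increases to a Borel function $V_\theta$, even in the estimate. Since there are finitely many modes, monotone convergence gives
$$
V_\theta=\min_i\{g_i+\delta\omega+e^{-\theta\Delta^i}\mathsf E_iV_\theta\}. \tag{15}
$$
Each iterate is at most the discounted cost of the base policy. So (13) yields
$$\delta\omega\le V_\theta\le K_0\omega+c/\theta.$$
Consequently $M_\theta:=\sup(V_\theta-K\omega)$ lies in $[-K,c/\theta]$. Choose $s_\theta$ at which $V_\theta-K\omega\ge M_\theta-\theta$.

Fix $j$ with $c_0\zeta^j\le1/2$, and apply (15) along $j$ base episodes. By (13) and (14),
$$V_\theta-K\omega\le M_\theta-K_0\omega+c,$$
with $c$ independent of $\theta$. Hence the points $s_\theta$ stay in a compact set. Along some sequence $\theta\to0$, we have $s_\theta\to s^*$ and $\theta M_\theta\to\mu\in[0,\infty)$.

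Now fix $T$ and apply (15) along the policy that attains $U_T(s_\theta)$. Since $0\le V_\theta\le M_\theta+K\omega$ and $\tau_\kappa\ge T$,
$$M_\theta-\theta\le V_\theta(s_\theta)\le U_T(s_\theta)+\delta c_T+e^{-\theta T}M_\theta.$$
Here $c_T$ bounds $\mathbb E\sum_{k<\kappa}\omega(s_k)$ uniformly in $\theta$, by (7). Passing to the limit gives
$$U_T(s^*)\ge\mu T\qquad(T>0). \tag{16}$$
By (8), a policy with bounded second moments from $s^*$ satisfies $U_T(s^*)\le T\mathcal J_T+c$. Thus $J(s^*)\ge\mu$.

**Step 3: the rule for the free phase.** Fix $\varepsilon>0$. Choose $\theta$ in the sequence so small that, for all $i$,
$$(e^{\theta\Delta^i}-1)M_\theta\le(\mu+\varepsilon)\Delta^i,\qquad (e^{\theta\Delta^i}-1)K\le\delta/2.$$
Write $V=V_\theta$, so that $\delta\omega\le V\le c_1\omega$. Let $f(s)$ be the least minimizer in (15); it is even in the estimate. Multiplying (15) by $e^{\theta\Delta^f}$ gives
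$$
g_f+\tfrac\delta2\,\omega+\mathsf E_fV\le V+(\mu+\varepsilon)\Delta^f. \tag{17}
$$

Consider the process that always uses $f$, started at $s$. Let $\vartheta$ be the smaller of $N$ and the first index with $|\hat x_k|>b$. Given $N$, use (7) to choose $b$ so large that
$$\sum_{k<N}\mathbb E\,\omega(s_k)^2\le b^2/2\quad\text{whenever }\omega(s)\le N.$$
We claim that, with $c_2$ independent of $N$ and $b$,
$$
\mathbb E\,\omega(s_\vartheta)\le c_2\,\omega(s),\qquad \mathbb E\vartheta\ge\tfrac12(N-\omega(s)). \tag{18}
$$

If $\omega(s)>N$, the second inequality is trivial. Summing (17) up to $\vartheta$ gives $\mathbb EV(s_\vartheta)\le V(s)+(\mu+\varepsilon)\overline\Delta N$, which proves the first.

Suppose $\omega(s)\le N$. On $\{\vartheta<N\}$ we have $\omega(s_\vartheta)>b^2$, so the choice of $b$ gives
$$\mathbb P(\vartheta<N)\le\mathbb E[\omega(s_\vartheta);\vartheta<N]\le\tfrac12.$$
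Also, (17) implies $\mathsf E_fV\le(1-\delta/(2c_1))V+c$. Hence $\mathbb E\,\omega(s_N)\le c\,\omega(s)$ uniformly in $N$. These two bounds prove (18).

**Step 4: the upper bound.** Fix $j_1\ge1$ with $c_0c_2\zeta^{j_1}\le1/2$. A *cycle* uses $f$ for $\vartheta$ steps and then runs $j_1$ base episodes. Repeating cycles is a sign-blind instance of Algorithm 1.

Let $s^+$ be the value of $(\hat x,\hat P)$ at the end of a cycle from $s$. Let $X$ be the sum of $g_{p_k}(s_k)-(\mu+2\varepsilon)\Delta^{p_k}$ over that cycle. By (13) and (18),
$$\mathbb E\,\omega(s^+)\le\tfrac12\omega(s)+c_0.$$
By (17), (14) and (18),
$$
\mathbb EX\le V(s)-\varepsilon\underline\Delta\,\mathbb E\vartheta+K_0c_2\,\omega(s)+c_0^2j_1\le c_3\,\omega(s)-\tfrac12\varepsilon\underline\Delta N,
$$
where $c_3$ does not depend on $N$ or $b$. Choose $N\ge4c_0c_3/(\varepsilon\underline\Delta)$, and then $b$ as in Step 3. It follows that
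$$\mathbb E[X+2c_3\omega(s^+)]\le2c_3\omega(s).$$

Sum this inequality over the cycles that start before $T$. Their number is bounded, each has bounded duration, and $g\ge0$. Optional stopping therefore gives
$$
T\mathcal J_T\le\mathbb E\sum_{k<\kappa}g_{p_k}(s_k)\le(\mu+2\varepsilon)T+c\,\omega(s). \tag{19}
$$
The policy has bounded second moments by Theorem 1. Hence $\mu\le J(s^*)\le J^\star\le\mu+2\varepsilon$ for every $\varepsilon>0$. So $J^\star=J(s^*)=\mu$, and (19) proves (a) after halving $\varepsilon$.

For later use, (19), (8) and (4) also give
$$0\le U_T\le(\mu+2\varepsilon)T+c_\varepsilon\,\omega\qquad(T>0). \tag{20}$$

**Step 5: proof of (b).** Fix $s$ and a policy with bounded second moments from $s$. Let $P_k^*$ follow the Riccati recursion along the same modes, starting from the covariance in $s^*$.

Since $W_i\succ0$ and $\operatorname{rank}C=n$, every value of $\mathcal R_i$ lies between $c^{-1}I$ and $cI$. In particular, $W_i\succeq(1-\zeta_1)\mathcal R_i(P)$ for all $P$ and $i$, with some $\zeta_1\in(0,1)$. For $P\succ0$,
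$$\mathcal R_i(P)=A_i\big(P^{-1}+C^T(\Sigma^i)^{-1}C\big)^{-1}A_i^T+W_i.$$
So if $P\preceq(1+a)P'$ with $a\ge0$, then
$$\mathcal R_i(P)\preceq(1+a)\mathcal R_i(P')-aW_i\preceq(1+\zeta_1a)\mathcal R_i(P').$$
Applying this in both directions gives $\|\hat P_k-P_k^*\|\le c\zeta_1^k$ on every path.

For covariances between $c^{-1}I$ and $cI$, the matrix $GG^T$ in (5) is uniformly positive definite and Lipschitz in the covariance. For $k\ge1$, let $\varphi$ and $\varphi^*$ be the densities of the next estimate from $(\hat x_k,\hat P_k)$ and from $(\hat x_k,P_k^*)$. They are Gaussian with the same mean. Differentiating the density in its covariance gives
$$\int\big(1+|y-\Lambda_{p_k}\hat x_k|^2\big)\,|\varphi(y)-\varphi^*(y)|\,dy\le c\zeta_1^k.$$

Put $Z_k=U_{T-\tau_k}(\hat x_k,P_k^*)$. The recursion for $U$, the last bound and (20) show that, for $1\le k<\kappa$,
$$Z_k\le g_{p_k}(s_k)+\mathbb E[Z_{k+1}\mid\mathcal F_k]+c\zeta_1^k\big(T+\omega(s_k)\big).$$
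By (7), $\mathbb E\,\omega(s_k)\le c(k+1)$. Also, $Z_\kappa\le K\omega(s_\kappa)+c$. Fix $l\ge2$ and $T>l\overline\Delta$. Summing from $l$ to $\kappa-1$ and using (8) gives
$$\mathbb EZ_l\le T\mathcal J_T+c+c\zeta_1^lT, \tag{21}$$
with $c$ independent of $l$ and $T$.

It remains to bound $\mathbb EZ_l$ from below. For a fixed schedule $\gamma$ of length $l$, let $s_\gamma$ be the random pair reached from $s^*$ by applying $\gamma$. By (16),
$$\mathbb E\,U_{T-\operatorname{dur}(\gamma)}(s_\gamma)\ge\mu T-c_\gamma.$$
By (20), the positive part of $U_{T-\operatorname{dur}(\gamma)}(s_\gamma)/T-\mu$ tends to zero in $L^1$. So the whole expression tends to zero in $L^1$.

The estimate in $s_\gamma$ has an everywhere positive density. Under our fixed policy, $\hat x_l$ has a density, and there are only finitely many $\gamma$. Convergence in probability is preserved under an absolutely continuous change of measure, so $Z_l/T\to\mu$ in probability. Since $Z_l\ge0$, Fatou's lemma and (21) give
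$$\liminf_{T\to\infty}\mathcal J_T\ge\mu-c\zeta_1^l.$$
Letting $l\to\infty$ proves $J(s)\ge\mu=J^\star$. ∎
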